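\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\Sph{\mathbb{S}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A short proof of the Blekherman--Lasserre theorem on the truncated K-moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K\subseteq\R^n$ be the closure of an open set, bounded or not. Blekherman and Lasserre showed that the interior of the cone of truncated moment sequences on $\K$ is parametrized by exponential densities and that, origin aside, it is the set where a certain Legendre--Fenchel transform is finite. We give a short, self-contained proof of both statements and of their abstract version for conical hulls. It rests on minimizing one function over a ball, and uses no separation theorem, no duality theorem and no extreme points.
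{\bf Subject class:} 44A60 52A41
\end{abstract}

\section{Introduction}

Given a closed set $\K\subseteq\R^n$ and real numbers $y=(y_\alpha)_{|\alpha|\le 2d}$, the truncated $\K$-moment problem asks whether
\[y_\alpha\,=\,\int_\K x^\alpha\,d\nu(x),\qquad |\alpha|\le 2d,\]
for some nonnegative Borel measure $\nu$ on $\K$. The sequences for which this holds form a convex cone $\cR_{2d}(\K)$, whose interior was described by Blekherman and Lasserre \cite{BL}. Let $\K$ be the closure of a nonempty bounded open set, let $\mu$ be a finite measure with a positive density on $\K$, and put
\[f(p)=\int_\K e^{p}\,d\mu,\qquad f^*(y)=\sup_{p\in\R[x]_{2d}}\Big\{\sum_\alpha p_\alpha y_\alpha-f(p)\Big\}.\]
Their theorem says that, for $y\ne0$,
\begin{equation}\label{main}
y\in\inte\cR_{2d}(\K)\iff y=\nabla f(p)\text{ for some }p\iff f^*(y)<+\infty.
\end{equation}
For unbounded $\K$ the same is true after homogenization. The condition $y\neq0$ is not stated in \cite{BL}, but it is needed, because $f^*(0)=-\inf f=0$.

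{\bf Background:} The proof in \cite{BL} obtains the convexity of the image of $\nabla f$ from the theory of Legendre functions \cite[Theorem 26.5]{roc}. It approximates the exposed points of a base of the cone by a concentration lemma, and fills in the rest using the density of exposed points among extreme points, the Krein--Milman theorem and separation. Biduality then identifies the moment cone with a conical hull.

Other routes are known. Ambrozie \cite{amb} proved a closely related criterion by combining a theorem of Riesz--Haviland type with the dual attainment theorem of Borwein and Lewis \cite{bl91}. Halaseh, Magron and Skomra \cite[Theorem 5.8]{hms} recently obtained the exponential density from Csisz\'ar's $I$-projections. The first equivalence in \eqref{main} is also a conic form of the mean value parametrization of exponential families; see Brown \cite[Chapter 3]{brown} and Wainwright and Jordan \cite[Theorem 3.3]{wj}.

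The shortest earlier route that we know comes from that subject. One surrounds an interior point of the convex hull by a ball, deduces that the dual objective is coercive, and takes a minimizer. Dymetman \cite[Proposition 19]{dym} gives a brief account for countable sets. This proves one inclusion, and three more steps are needed to reach \eqref{main}. One has to pass from the hull to the cone of all moment sequences, show that gradients are interior points, and find a separating functional at every other point. These steps are normally supplied by convex geometry.

{\bf Contribution:} We arrange the minimization so that it does the work of those three steps too. We assume only that $y$ is a strictly positive functional, rather than an interior point, and we compare the objective on a single sphere with its value at the center. This comparison survives a small change of $y$, so a whole neighborhood of $y$ consists of gradients (Lemma \ref{ball}). Hence $y$ is interior. Conversely, a point that is not interior must violate strict positivity, and the violating polynomial is the direction along which $f^*$ is seen to be infinite.

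The proof uses only compactness in finite dimension, the vanishing of the gradient at an interior minimum, dominated convergence, and the fact that a nonzero polynomial is nonzero almost everywhere. It needs neither a compact parameter set nor a base of the cone.

The theorem is that of \cite{BL} and the separate devices are classical; what we offer is the shorter argument that results from combining them in this way. Producing a density from a positivity condition by optimization is the idea of Rogers' proof of the fundamental theorem of asset pricing \cite{rogers}; see also \cite[Chapter 3]{fs}. For finite sums it appears in the variational proofs of the Gordan and Stiemke theorems \cite[Section 2.2]{blbook}. Normalizing an unbounded sequence is the usual recession argument \cite[Sections 8 and 27]{roc}. The role of strict positivity in the moment problem is known from Fialkow and Nie \cite{fn} and from di Dio and Schm\"udgen \cite{ds}. Finally, the limit in the proof of Theorem \ref{domain} is adapted from \cite[Lemma 2.4]{BL}.

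\section{Notation, definitions and abstract results}\label{abstract}

Let $V\ne\{0\}$ be a finite-dimensional Euclidean space, $\M$ a topological space, and $\cL:\M\to V$ a bounded continuous map. Let $\mu$ be a finite Borel measure on $\M$ that gives positive mass to every nonempty open set. We regard each $p\in V$ as a function on $\M$ by writing $p(v):=\la p,\cL(v)\ra$. Define
\[f(p):=\int_\M e^{p(v)}\,d\mu(v),\qquad f^*(y):=\sup_{p\in V}\,\{\la p,y\ra-f(p)\}.\]
Because $\cL$ is bounded, $f$ is differentiable and
\[\nabla f(p)=\int_\M\cL(v)\,e^{p(v)}\,d\mu(v).\]
Thus the image of $\nabla f$ is contained in the cone
\[R(\M):=\Big\{\int_\M\cL\,d\sigma\ :\ \sigma\text{ a finite nonnegative Borel measure on }\M\Big\}.\]
Finite sums of point masses give the subcone $C(\M)\subseteq R(\M)$, which is the conical hull of $\cL(\M)$.

Call $y\in V$ {\it strictly positive} on a subset $S\subseteq\M$ if
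\[\la q,y\ra<0\quad\text{for every nonzero vector $q\in V$ such that $q\le0$ on $S$}.\]
Replacing $q$ by $-q$ explains the name. Let $U$ be the set of vectors that are strictly positive on $\M$.

We use two lemmas, both proved in Section \ref{proofs}. The second serves only for the statement about $C(\M)$ and is not needed for the moment problem.

\begin{lemma}\label{ball}
Every $y\in U$ is an interior point of $\nabla f(V)$.
\end{lemma}

\begin{lemma}\label{finite}
Every $y\in U$ is strictly positive on some finite subset of $\M$.
\end{lemma}

\begin{thm}\label{image}
Suppose that $\cL(\M)$ spans $V$. Then
\[\nabla f(V)\,=\,U\,=\,\inte R(\M)\,=\,\inte C(\M).\]
If $y=\nabla f(p)$, then the supremum defining $f^*(y)$ is attained at $p$ and nowhere else. In particular, $\nabla f$ is one-to-one.
\end{thm}

\begin{proof}
Let $q\ne0$ satisfy $q\le0$ on $\M$. Then $\la q,\cdot\ra\le0$ on $R(\M)$, so $\la q,\cdot\ra<0$ on $\inte R(\M)$. Since $\cL(\M)$ spans $V$, the open set $\{q<0\}$ is nonempty, so also $\la q,\nabla f(p)\ra=\int q\,e^p\,d\mu<0$ for every $p$. Hence $U$ contains both $\inte R(\M)$ and $\nabla f(V)$. By Lemma \ref{ball},
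\[U\,\subseteq\,\inte\nabla f(V)\,\subseteq\,\inte R(\M)\,\subseteq\,U,\]
and the first two equalities follow.

For the third, let $y\in U$ and take a finite set $S$ from Lemma \ref{finite}. Lemma \ref{ball}, applied to $S$ with the counting measure, shows that every vector near $y$ has the form $\sum_{v\in S}e^{p(v)}\cL(v)$. So $U\subseteq\inte C(\M)\subseteq\inte R(\M)$.

Finally, if $y=\nabla f(p)$ and $r\in V$ is nonzero, then
\[f(p+r)-f(p)-\la r,y\ra=\int_\M (e^{r}-1-r)\,e^p\,d\mu>0,\]
so $p$ is the unique maximizer.
\end{proof}

We turn to the values of $f^*$ outside $U$.

\begin{thm}\label{domain}
Suppose that $\cL(\M)$ spans $V$ and that
\begin{equation}\label{null}
\mu(\{q=0\})=0\quad\text{for every nonzero $q\in V$ such that $q\le0$ on $\M$}.
\end{equation}
Then $f^*(y)<+\infty$ if and only if $y\in U$ or $y=0$.
\end{thm}

\begin{proof}
We have $f^*(0)\le0$, and $f^*$ is finite on $U$ by Theorem \ref{image}. If $y\notin U$, then by definition there is $q\ne0$ with $q\le0$ on $\M$ and $\la q,y\ra\ge0$. By \eqref{null}, $q<0$ almost everywhere. For every $p\in V$, dominated convergence gives
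\[f^*(y)\,\ge\,\la p+tq,y\ra-f(p+tq)\,\ge\,\la p,y\ra-\int_\M e^{p+tq}\,d\mu\ \longrightarrow\ \la p,y\ra\]
as $t\to+\infty$. Since $p$ is arbitrary, $f^*(y)=+\infty$ unless $y=0$.
\end{proof}

As a supremum of affine functions, $f^*$ is lower semicontinuous. Under the hypotheses of Theorem \ref{domain} it therefore tends to $+\infty$ at every nonzero boundary point of the cone, which is the barrier property.

Theorems \ref{image} and \ref{domain} contain Theorem 2.3 and (with the origin excepted) Lemma 2.4 of \cite{BL}. There $\M$ is the compact closure of an open subset of a Euclidean space or a sphere, $\mu$ has a positive density, and $C(\M)$ is full-dimensional. That lemma also assumes that $\cL^{-1}(F)$ is null for each proper face $F$ of $C(\M)$, and the choice $F=C(\M)\cap q^\perp$ gives \eqref{null}.

\section{Moment Cones}

It remains to choose $\M$ and $\cL$. Let $V=\R[x]_{2d}$, identified with the space of coefficient vectors, so that $\la p,y\ra=\sum_\alpha p_\alpha y_\alpha$.

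\subsection{The compact case}

Let $\K$ be the closure of a nonempty bounded open set, and let $\mu$ be a finite measure with a positive density on $\K$. Take $\M=\K$ and $\cL(x)=(x^\alpha)_{|\alpha|\le2d}$. Then $p(x)$ has its usual meaning and $R(\M)=\cR_{2d}(\K)$.

Every nonempty relatively open subset of $\K$ contains a ball, so it has positive mass. The zero set of a nonzero polynomial is Lebesgue null, by Fubini's theorem and induction on $n$. This gives \eqref{null}, and also shows that $\cL(\K)$ spans $V$. Theorems \ref{image} and \ref{domain} now yield \cite[Theorem 3.2]{BL}, together with the exponential representation.

\begin{thm}\label{compact}
With $\K$ and $\mu$ as above and $f(p)=\int_\K e^p\,d\mu$, the following are equivalent:
\begin{enumerate}
\item[(a)] $y\in\inte\cR_{2d}(\K)$;
\item[(b)] there is $p\in\R[x]_{2d}$ with $y_\alpha=\int_\K x^\alpha e^{p(x)}\,d\mu(x)$ for all $|\alpha|\le2d$;
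\item[(c)] $y\ne0$ and $f^*(y)<+\infty$.
\end{enumerate}
The polynomial in {\rm(b)} is unique and attains the supremum defining $f^*(y)$.
\end{thm}

\subsection{The homogeneous problem}\label{sphere}

Write the points of $\Sph^n\subset\R^{n+1}$ as $v=(v_0,v')$ with $v'\in\R^n$. Let $\M$ be the closure of a nonempty open subset of $\Sph^n$, and let $\mu$ be a finite measure on $\M$ with a positive density relative to the rotation invariant measure. Take
\[\cL(v)=\big(v_0^{\,2d-|\alpha|}\,(v')^\alpha\big)_{|\alpha|\le2d}.\]
Then $\la p,\cL(v)\ra=\overline p(v)$, where $\overline p$ is the homogenization of $p$ in degree $2d$.

Every nonempty relatively open subset of $\M$ contains a spherical cap. The zero set of a nonzero form is a Lebesgue null cone, so by polar coordinates it meets $\Sph^n$ in a null set. All the hypotheses of Section \ref{abstract} hold as before, and we obtain the following.

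\begin{thm}\label{homog}
With $\M$ and $\mu$ as above and $f(p)=\int_\M e^{\overline p}\,d\mu$, the following are equivalent:
\begin{enumerate}
\item[(a)] $y\in\inte R(\M)$;
\item[(b)] there is $p\in\R[x]_{2d}$ with $y=\int_\M\cL\,e^{\overline p}\,d\mu$;
\item[(c)] $y\ne0$ and $f^*(y)<+\infty$.
\end{enumerate}
The polynomial in {\rm(b)} is unique and attains the supremum defining $f^*(y)$.
\end{thm}

The case $\M=\Sph^n$ is \cite[Theorem 3.4]{BL}. The cone there is defined by measures $\sigma$ on $\R^{n+1}$. It equals $R(\Sph^n)$, because $\sigma$ and the radial projection of $\|v\|^{2d}\sigma$ give the same integral to every form of degree $2d$.

\subsection{The non-compact case}

Let $\K$ be the closure of any nonempty open set $O\subseteq\R^n$. The map $\pi(v)=v'/v_0$ sends each of the hemispheres $\{v_0>0\}$ and $\{v_0<0\}$ homeomorphically onto $\R^n$. Following \cite[Section 3.3]{BL}, put $\M'=\pi^{-1}(\K)$ and let $\M$ be its closure in $\Sph^n$. For $\K=\R^n$ this is the whole sphere. In general $\M$ is the closure of the open set $\pi^{-1}(O)$, so we may take $\mu$ and $\cL$ as in Section \ref{sphere}.

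Since $\K$ is closed, $\M\setminus\M'$ lies in the null set $\{v_0=0\}$. Theorem \ref{image} therefore applies to $\M'$ as well as to $\M$, with the same function $f$, and
\[\inte R(\M')\,=\,\nabla f(V)\,=\,\inte R(\M).\]
Moreover $R(\M')=\cR_{2d}(\K)$, because $\cL(v)=v_0^{2d}\,(\pi(v)^\alpha)_\alpha$ on $\M'$. Indeed, if $\sigma$ represents $y$ on $\M'$, then the image of $v_0^{2d}\sigma$ under $\pi$ represents $y$ on $\K$. If $\nu$ represents $y$ on $\K$, then the measure $(1+\|x\|^2)^d\nu$ is finite, and its image under $x\mapsto(1,x)/\sqrt{1+\|x\|^2}$ represents $y$ on $\M'$. This proves the remaining case.

\begin{thm}
Let $\K$ be the closure of a nonempty open subset of $\R^n$, and let $\M$ and $\mu$ be as above. Then each of the conditions of Theorem \ref{homog} is equivalent to $y\in\inte\cR_{2d}(\K)$.
\end{thm}

\section{Proofs of the Two Lemmas}\label{proofs}

\begin{proof}[Proof of Lemma \ref{ball}]
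We claim that for some integer $k\ge1$,
\begin{equation}\label{rim}
f(p)-\la p,y\ra>f(0)\qquad\text{whenever }\|p\|=k.
\end{equation}
Otherwise, for each $k$ there is a unit vector $q_k$ with $f(kq_k)\le k\la q_k,y\ra+f(0)$. Since $e^t\ge t_+^2/2$, where $t_+=\max(t,0)$, this gives
\[0\,\le\,\frac k2\int_\M(q_k)_+^2\,d\mu\,\le\,\la q_k,y\ra+\frac{f(0)}k.\]
A subsequence of $(q_k)$ converges to a unit vector $q$, and the corresponding functions converge uniformly on $\M$. The right-hand side is nonnegative and bounded, so $\la q,y\ra\ge0$ and $\int q_+^2\,d\mu=0$. The open set $\{q>0\}$ is thus null, hence empty. This contradicts $y\in U$ and proves the claim.

The sphere $\|p\|=k$ is compact, so \eqref{rim} remains true when $y$ is replaced by any $z$ close enough to $y$. The function $p\mapsto f(p)-\la p,z\ra$ is then smaller at the center of the ball $\|p\|\le k$ than anywhere on its boundary. Its minimum over the ball is attained at an interior point $p$, and there $\nabla f(p)=z$.
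\end{proof}

\begin{proof}[Proof of Lemma \ref{finite}]
Strict positivity of $y$ on a set $S$ says exactly that the open sets $\{q\in V:q(v)>0\}$, $v\in S$, cover the compact set $\{q\in V:\|q\|=1,\ \la q,y\ra\ge0\}$. Start with $S=\M$ and take a finite subcover.
\end{proof}

\end{document}
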